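# How Accurate Is the Edge of Stability Detector? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2026) test whether training is at the Edge of Stability (EoS) by convexifying a local quadratic model and simulating it for a few steps. Their main theorem bounds the error of the resulting estimate of the critical learning rate (LR), allowing momentum, weight decay and arbitrary Hessian noise of finite variance. We give a much shorter proof of this theorem, with the same hypotheses and constants. The eigenvalue equation of the second-moment map reduces to a self-adjoint equation for its position block. Two uses of the intermediate value theorem then decide whether the growth rate is below, at or above a given level. This one criterion yields the stability threshold, its uniqueness and the growth beyond it. What remains is an entrywise inequality and two scalar recursions. Beyond elementary linear algebra and probability, we use only the Perron–Frobenius theorem for cones, once.

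## 1 Introduction

Gradient descent on a convex quadratic with largest curvature $\lambda_{\max}$ loses stability at the LR $2/\lambda_{\max}$. Cohen et al. (2021) found that full-batch neural network training tends to settle at this boundary, the *Edge of Stability*. Testing for the same behavior in language model pretraining is harder. Mini-batch noise, momentum and weight decay all move the boundary, and negative curvature makes the quadratic model diverge at every LR.

Cai et al. (2026) therefore define the critical LR by mean-square stability on the subspace of positive curvature. To estimate it without computing that subspace, they add a quadratic penalty, called *compensation*, and simulate for $T$ steps. Their main theorem (Theorem C.16, "Accuracy of the expected EoS detector") bounds the errors caused by the penalty and by the finite horizon. Its proof, their Appendix F, first develops a stability criterion by a feedback analysis, and then transfers it to unstable dynamics through rescaled auxiliary systems.

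**Our Contributions.** We reprove the theorem in full (Theorem 5.3), without relying on any result of that paper.

- We characterize the mean-square growth rate of a stochastic momentum recurrence directly (Theorem 4.1). Stable and unstable dynamics are covered by one argument, so no feedback analysis or rescaling is needed.
- We bound the compensation error by comparing two quadratic forms entry by entry (Appendix A.2).
- We pass from a bound over $T$ steps to a bound on the growth rate using the triangle inequality (Appendix A.3).

## 2 Related Work

**Edge of Stability.** The observation of Cohen et al. (2021) was extended to adaptive optimizers by Cohen et al. (2022) and to mini-batch SGD by Andreyev and Beneventano (2024). Meterez et al. (2026) study it in language models with a Gauss–Newton model in place of a penalty.

**Mean-Square Stability.** Mulayoff and Michaeli (2024) found the exact threshold for SGD without momentum. For momentum, Velikanov et al. (2022) obtain stability conditions from generating functions. Andreyev et al. (2026) give the threshold in one dimension, and to leading order in higher dimensions. Sharma et al. (2026) prove a feedback criterion for outer Nesterov momentum, and note that starts with zero momentum suffice to test stability. Song et al. (2026) apply the Perron–Frobenius theorem for cones to zeroth-order momentum methods.

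**Self-Adjoint Reductions.** The pattern of our proof of Theorem 4.1 is borrowed from spectral graph theory. There the Ihara–Bass formula relates the nonsymmetric non-backtracking matrix to the symmetric Bethe Hessian. Definiteness of the latter is tracked by scaling the weights (Watanabe and Fukumizu, 2009, Theorem 4) or by moving the spectral parameter (Saade et al., 2014). We use both deformations, but no result from these papers.

**Comparison with Cai et al. (2026).** Theirs is the only earlier proof that we know. Theorem 5.3, Corollaries 4.2 and 5.4, the three intermediate statements in Appendix A and the quotient $q$ are due to them. Their paper also contains Theorem 4.1 for $R=1$, and one of its implications for $R\ge1$ and $0\le b<1$. We keep their split into two errors, their coupling of two runs, their choices of test matrices and their use of monotonicity in the momentum. They too eliminate blocks, in a Lyapunov equation for the mean dynamics. The table shows what we replace.

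| Task | Cai et al. (2026) | This paper |
|---|---|---|
| Stability criterion | Jury test, Lyapunov and feedback criteria, response series, operator square roots, Perron–Frobenius | Intermediate value theorem and Perron–Frobenius |
| Growth above the threshold | Rescaled recurrence with a shifted mean, then a limit | The same criterion at $R>1$ |
| From $T$ steps to the growth rate | A second Perron eigenmatrix, estimates of its blocks, changes of state | Two scalar recursions |
| Compensation | Two intermediate systems and another use of the stability criterion | One entrywise comparison |

## 3 Preliminary

**Notation.** We write $\langle U,W\rangle=\operatorname{tr}(U^\top W)$, with norm $\|\cdot\|_F$. The symmetric and antisymmetric parts of $U$ are $U_{\rm s}=(U+U^\top)/2$ and $U_{\rm a}=(U-U^\top)/2$. They are orthogonal, and
$$\operatorname{tr}(U^2)=\|U_{\rm s}\|_F^2-\|U_{\rm a}\|_F^2. \tag{1}$$
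A *test matrix* is a symmetric $X\succeq0$ with $\|X\|_F=1$. Maxima over $X$ range over test matrices. The sign of a number is $-1$, $0$ or $1$.

**Problem Setup.** Fix a preconditioner $P\succ0$, momentum $0\le\beta<1$, weight decay $\lambda\ge0$ and compensation $h>0$. Fix also a checkpoint $w\in\mathbb R^d$ with momentum vector $m_0$. The batch Hessians and gradients $(H_t,g_t)$ are i.i.d. pairs with finite second moments, and each $H_t$ is symmetric. At LR $\eta$, the simulated displacement $\epsilon_t$ follows
$$
\begin{aligned}
m_{t+1}&=\beta m_t+(1-\beta)\,[g_t+(H_t+hP)\epsilon_t],\\
\epsilon_{t+1}&=(1-\eta\lambda)\epsilon_t-\eta P^{-1}m_{t+1}-\eta\lambda w.
\end{aligned}\tag{2}
$$
Write $P^{-1/2}H_tP^{-1/2}+\lambda I=A+\Delta_t$, with $A$ deterministic and $\mathbb E\Delta_t=0$. We work in an orthonormal basis in which $A=\operatorname{diag}(a_1,\dots,a_d)$ and the positive entries are $a_1,\dots,a_p$, where $p\ge1$. A superscript $+$ on a matrix denotes its leading $p\times p$ block. Put $L=\max_i a_i$ and $A_{\mathsf P}=A+hI$.

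**Critical LRs.** A *system* $(C,\Delta_t)$ consists of a matrix $C\succ0$ and i.i.d. centered symmetric noise with finite second moments. Its recurrence is
$$x_{t+1}=B_tx_t-b\,x_{t-1},\qquad B_t=(1+b)I-\alpha(C+\Delta_t). \tag{3}$$
At LR $\eta$ the coefficients are $b=b(\eta)=\beta(1-\eta\lambda)$ and $\alpha=(1-\beta)\eta$, so that
$$\frac{1-b}{\alpha}=\frac1\eta+\kappa,\qquad \kappa:=\frac{\beta\lambda}{1-\beta}. \tag{4}$$
The recurrence is *stable* if $\mathbb E\|x_t\|^2\to0$ for every deterministic pair $(x_0,x_{-1})$. The *critical LR* of the system is the supremum of its stable LRs, as in Definition C.13 of Cai et al. (2026).

Let $\rho$ be the spectral radius of the second-moment map on symmetric matrices,
$$\mathcal T(S)=\mathbb E[F_tSF_t^\top],\qquad F_t=\begin{pmatrix}B_t&-bI\\ I&0\end{pmatrix}.$$
By a standard argument recalled in Appendix A.5, stability is equivalent to $\rho<1$, and
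$$\rho=\max_{x_0,\,x_{-1}}\ \limsup_{t\to\infty}\,(\mathbb E\|x_t\|^2)^{1/t}. \tag{5}$$

## 4 Stability of Momentum Methods on Quadratics

For $|b|<1$, let $c_b=(1-b)/(1+b)$. For $X\succeq0$, let $V(X)=\mathbb E\operatorname{tr}(X\Delta_tX\Delta_t)\ge0$. Define
$$
q_{C,b}(X)=\frac{V(X)+c_b\|(CX)_{\rm s}\|_F^2-c_b^{-1}\|(CX)_{\rm a}\|_F^2}{2\operatorname{tr}(CX^2)},
\qquad r_C(b)=\max_X q_{C,b}(X). \tag{6}
$$
Cai et al. write the numerator as $V(X)+c_b\operatorname{tr}(XCXC)-k_b\|CX-XC\|_F^2$, with $k_b=b/(1-b^2)$. The two forms agree by (1) and the identity $c_b+4k_b=c_b^{-1}$.

Since $c_b$ decreases in $b$, both $q_{C,b}(X)$ and $r_C(b)$ are nonincreasing in $b$. By compactness, $r_C$ is continuous. Taking $X=uu^\top$ for a unit top eigenvector $u$ of $C$ gives
$$r_C(b)\ge c_b\,\lambda_{\max}(C)/2. \tag{7}$$

The next theorem compares the growth rate with any level $R>|b|$.

**Theorem 4.1 (Growth-rate criterion).** *Consider the recurrence (3) of a system, with any $\alpha>0$ and $b\in\mathbb R$. For every $R>|b|$, the number $\rho-R$ has the same sign as*
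$$
\max_X\left\{q_{C,b/R}(X)-\frac{1-b}{\alpha}-(R-1)\left[\frac{2b}{(R+b)\alpha}+\frac{(R-b)(R-b^2)}{2R(R+b)\,\alpha^2\operatorname{tr}(CX^2)}\right]\right\}. \tag{8}
$$

At $R=1$ the last term vanishes, and the theorem locates the critical LR.

**Corollary 4.2 (Critical LR).**

1. *Every system has a critical LR $\eta_c\in(0,\infty)$, and $\rho-1$ has the sign of $\eta-\eta_c$ for all $\eta>0$. Moreover, $|b(\eta_c)|<1$ and*
$$r_C(b(\eta_c))=1/\eta_c+\kappa. \tag{9}$$
2. *Let two systems have critical LRs $\eta_1,\eta_2$ and maxima $r_1,r_2$ in (6). Then $1/\eta_2-1/\eta_1$ lies in the closed interval between $0$ and $D:=r_2(b(\eta_1))-r_1(b(\eta_1))$. It equals $D$ if $\beta\lambda=0$.*

Both results are proved in Appendix A.4.

## 5 Accuracy of the Compensated Simulation

**Assumption 5.1 (Sufficient compensation).** $A_{\mathsf P}\succ0$.

The target is the critical LR $\eta_\star$ of the *projected system* $(A^+,\Delta_t^+)$. The simulation probes the *compensated system* $(A_{\mathsf P},\Delta_t)$, whose critical LR we call $\eta_{\mathsf P}$.

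**The detector.** Fix an integer $T\ge1$, a cutoff $M>1$, and a compact interval $\mathcal I\subset(0,\infty)$ on which $\eta\lambda\le1$. An LR $\eta\in\mathcal I$ is *accepted* if (2) satisfies $\mathbb E\|\epsilon_t\|^2\le M^2$ for all $0\le t\le T$ and all unit vectors $\epsilon_0$. The *expected detector* outputs the supremum $\bar\eta$ of the accepted LRs.

**Assumption 5.2 (Acceptance).** $\eta_{\mathsf P}$ lies in $\mathcal I$ and is accepted.

**The error terms.** Let $b_\star=b(\eta_\star)$ and $b_{\mathsf P}=b(\eta_{\mathsf P})$. Choose any test matrices $X_\star$ and $X_{\mathsf P}$ that maximize $q_{A^+,b_\star}$ and $q_{A_{\mathsf P},b_{\mathsf P}}$, respectively, and set
$$\mu_\star=\operatorname{tr}(A^+X_\star^2),\qquad \mu_{\mathsf P}=\operatorname{tr}(A_{\mathsf P}X_{\mathsf P}^2).$$
Write $V^+$ and $V$ for the noise terms of the projected and compensated systems. The compensation error is measured by
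$$
\Phi(s)=\frac{c_{b_\star}h}{2}-\frac{h}{s+h}\Bigl(r_{A^+}(b_\star)-\frac{c_{b_\star}s}{2}\Bigr),
\qquad
\delta_{\rm cov}=\max_X\frac{V(X)-V^+(X^+)}{2\operatorname{tr}(A_{\mathsf P}X^2)}.
$$
The finite-horizon error is measured by $\mathcal H_T:=\mathcal H(\eta_{\mathsf P})$, where
$$
\rho_T=\Bigl[\frac{M(1+\beta)}{1-\beta}\Bigr]^{2/T},\qquad
\mathcal H(\eta)=(\rho_T-1)\left[\frac{2b}{(\rho_T+b)\alpha}+\frac{(1-b/\rho_T)^2}{2\mu_{\mathsf P}\alpha^2}\right],
$$
with $b$ and $\alpha$ evaluated at $\eta$.

**Theorem 5.3 (Detector accuracy; Cai et al., 2026, Theorem C.16).** *Under Assumptions 5.1 and 5.2,*
$$
\min\{\Phi(\mu_\star),0\}-\mathcal H_T\ \le\ \frac1{\bar\eta}-\frac1{\eta_\star}\ \le\ \max\{\Phi(L)+\delta_{\rm cov},0\}.
$$
*When $\beta\lambda=0$, the bounds hold with $\Phi(\mu_\star)$ and $\Phi(L)+\delta_{\rm cov}$ in place of the minimum and the maximum. With the model fixed, $\mathcal H_T=O((1+\log M)/T)$ as $(1+\log M)/T\to0$.*

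The simplified form of the bound, their Corollary F.8, follows as well.

**Corollary 5.4 (Bound by a noise level).** *If in addition $\mathbb E(\Delta_t^+)^2\preceq vA^+$ and $\mathbb E\Delta_t^2\preceq vA_{\mathsf P}$, then*
$$\Bigl|\frac1{\bar\eta}-\frac1{\eta_\star}\Bigr|\le\frac{1-\beta}{2(1+\beta)}\,h+\frac v2+\mathcal H_T.$$

The proofs are in Appendix A.1.

## 6 Conclusion

One description of the growth rate supports the whole detector bound. At level $R=1$ it gives the critical LR, and at level $R=\rho_T$ it gives the cost of stopping after $T$ steps. Like the original theorem, our result concerns the expected detector and does not cover its single-trajectory implementation. We have not revisited the separate power-iteration guarantee of Cai et al. (2026), which Theorem 5.3 does not use.

## Appendix A Proof of the Detector Bound

Appendix A.1 reduces the theorem to two propositions, which are proved in Appendices A.2 and A.3. Appendix A.4 proves the results of Section 4 and depends only on the standard facts in Appendix A.5.

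### A.1 Combining the Two Errors

**Proposition A.1 (Compensation error).** *Under Assumption 5.1,*
$$\Phi(\mu_\star)\le r_{A_{\mathsf P}}(b_\star)-r_{A^+}(b_\star)\le\Phi(L)+\delta_{\rm cov}.$$

**Proposition A.2 (Finite-horizon error).** *Under Assumptions 5.1 and 5.2,*
$$-\mathcal H_T\le 1/\bar\eta-1/\eta_{\mathsf P}\le0.$$

*Proof of Theorem 5.3.* By Corollary 4.2(2), the number $1/\eta_{\mathsf P}-1/\eta_\star$ lies between $0$ and the difference bounded in Proposition A.1. It equals that difference when $\beta\lambda=0$. Adding Proposition A.2 gives both forms of the inequality.

The bracket in $\mathcal H(\eta_{\mathsf P})$ is at most $2/\alpha+1/(2\mu_{\mathsf P}\alpha^2)$, which depends only on the model. Since $\log\rho_T=O((1+\log M)/T)$, the order of $\mathcal H_T$ follows. ∎

*Proof of Corollary 5.4.* Consider a system with $\mathbb E\Delta_t^2\preceq vC$, and let $\ell=\lambda_{\max}(C)$. By (1), $V(X)\le\mathbb E\|\Delta_tX\|_F^2\le v\operatorname{tr}(CX^2)$. Also $\|(CX)_{\rm s}\|_F^2\le\|CX\|_F^2\le\ell\operatorname{tr}(CX^2)$. With (7), this gives
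$$c_b\ell/2\le r_C(b)\le c_b\ell/2+v/2.$$
In particular, the noiseless system $(C,0)$ has maximum $c_b\ell/2$. By (4) and (9), its critical LR solves $\alpha\ell=2(1+b)$. Comparing the two systems by Corollary 4.2(2) yields
$$0\le\frac1{\eta_c}-\frac{(1-\beta)\ell+2\beta\lambda}{2(1+\beta)}\le\frac v2.$$
Apply this to the projected system ($\ell=L$) and the compensated system ($\ell=L+h$), subtract, and use Proposition A.2. ∎

### A.2 Compensation Error

*Proof of Proposition A.1.* Apart from the noise, the quotient involves only weighted sums of the $X_{ij}^2$, so we compare the weights.

**Step 1. Write out the weights.** Let $c=c_{b_\star}$, $r=r_{A^+}(b_\star)$, $s_{ij}=(a_i+a_j)/2$ and $e_{ij}=(a_i-a_j)/2$. Then $q_{A_{\mathsf P},b_\star}(X)=N(X)/Q(X)$, where
$$
N(X)=V(X)+\sum_{i,j}\bigl[c(s_{ij}+h)^2-e_{ij}^2/c\bigr]X_{ij}^2,\qquad
Q(X)=\sum_{i,j}2(s_{ij}+h)X_{ij}^2.
$$
The projected quotient has the same form with $V^+$, $h=0$ and $i,j\le p$. The definition of $\Phi$ rearranges to
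$$2(s+h)\bigl(r+\Phi(s)\bigr)=2rs+c(2hs+h^2). \tag{10}$$
Moreover, $\Phi(s)=ch-h(r+ch/2)/(s+h)$ is increasing for $s\ge0$.

**Step 2. The lower bound.** At $X=\operatorname{diag}(X_\star,0)$ we have $N(X)=2r\mu_\star+c(2h\mu_\star+h^2)$ and $Q(X)=2(\mu_\star+h)$. By (10), their ratio is $r+\Phi(\mu_\star)$.

**Step 3. The upper bound.** Let $X$ be any $d\times d$ test matrix. Its block $X^+$ is positive semidefinite, and the quotient is invariant under scaling. The definitions of $\delta_{\rm cov}$ and $r$ therefore give
$$V(X)-\delta_{\rm cov}Q(X)\le V^+(X^+)\le\sum_{i,j\le p}\bigl[2rs_{ij}-cs_{ij}^2+e_{ij}^2/c\bigr]X_{ij}^2.$$
Insert this in $N(X)$, apply (10), and drop the remaining terms $-e_{ij}^2/c$. We obtain
$$
N(X)-\delta_{\rm cov}Q(X)\le\sum_{i,j}2(s_{ij}+h)\,\omega_{ij}X_{ij}^2,\qquad
\omega_{ij}=\begin{cases}r+\Phi(s_{ij}),&i,j\le p,\\ c(s_{ij}+h)/2,&\text{otherwise.}\end{cases}
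$$
Here $0<s_{ij}+h\le L+h$. Every $\omega_{ij}$ is at most $r+\Phi(L)$. In the first case this holds because $\Phi$ is increasing. In the second, (7) gives $2r\ge cL$, so (10) gives $r+\Phi(L)\ge c(L+h)/2$. Hence $N(X)/Q(X)\le r+\Phi(L)+\delta_{\rm cov}$. ∎

### A.3 Finite-Horizon Error

In this subsection, $B_t$ and $\rho$ refer to the compensated system at an LR in $\mathcal I$. In particular, $0\le b\le\beta$.

**Lemma A.3.** *If $\eta$ is accepted, then $\rho\le\rho_T$.*

*Proof.* We bound the impulse response up to time $T$ and then use the usual restart argument.

For a random vector $x$, put $|x|=(\mathbb E\|P^{-1/2}x\|^2)^{1/2}$. Let $G_{t,s}$ be the matrix solution of (3) with $G_{s-1,s}=0$ and $G_{s,s}=I$. It is a function of $B_s,\dots,B_{t-1}$, and its law depends only on $t-s$. Let $u_t$ be the maximum of $|G_{t,0}x|$ over deterministic $x$ with $|x|=1$, so that $u_{-1}=0$. Conditioning on $x$ shows that
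$$|G_{t,s}x|\le u_{t-s}|x|\quad\text{whenever $x$ is independent of }(B_s,B_{s+1},\dots). \tag{11}$$

**Step 1. Bound the impulse response.** Fix a deterministic $x_0$ with $|x_0|=1$. Run (2) from the two unit displacements $\pm P^{-1/2}x_0$ with the same batches, and call the runs $(\epsilon_t,m_t)$ and $(\epsilon'_t,m'_t)$. Set
$$x_t=\tfrac12P^{1/2}(\epsilon_t-\epsilon'_t),\qquad n_t=\tfrac\eta2P^{-1/2}(m_t-m'_t).$$
Then $n_0=0$, and acceptance gives $|x_t|\le M$ for $t\le T$. Subtracting the runs gives
$$n_{t+1}=\beta n_t+\alpha(A_{\mathsf P}+\Delta_t-\lambda I)x_t,\qquad x_{t+1}+n_{t+1}=(1-\eta\lambda)x_t.$$
Since $1-\eta\lambda+\alpha\lambda=1+b-\beta$, it follows that $x_{t+1}=B_tx_t-\beta(x_t+n_t)$. The subtracted term equals $\beta x_0$ for $t=0$ and $bx_{t-1}$ for $t\ge1$. By linearity,
$$x_t=G_{t,0}x_0-\beta G_{t,1}x_0.$$
Now (11) yields $u_t\le M+\beta u_{t-1}$, and hence $u_t\le M/(1-\beta)$, for $0\le t\le T$.

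**Step 2. Restart.** Let $x_t$ now be the solution of (3) from any deterministic initial pair. For $s\ge0$,
$$x_{s+T}=G_{s+T,s}\,x_s-b\,G_{s+T,s+1}\,x_{s-1}.$$
By (11) and Step 1,
$$|x_{s+T}|\le u_T|x_s|+\beta u_{T-1}|x_{s-1}|\le\rho_T^{T/2}\max\{|x_s|,|x_{s-1}|\}.$$
As $\rho_T>1$, induction gives $|x_t|=O(\rho_T^{t/2})$. The claim follows from (5). ∎

*Proof of Proposition A.2.* Since $\eta_{\mathsf P}$ is accepted, $\bar\eta\ge\eta_{\mathsf P}$, which is the upper bound.

Let $\eta\ge\eta_{\mathsf P}$ be accepted, and put $R=\rho_T$. By Lemma A.3 and Theorem 4.1, the expression in braces in (8) is at most $0$ at $X_{\mathsf P}$. We have $(R-b^2)/(R+b)\le(R-b)/R$ because $R\ge1$, and also $0\le b/R\le b\le b_{\mathsf P}$. Using (9), the monotonicity of $q$ in $b$, and (4), we get
$$\frac1{\eta_{\mathsf P}}+\kappa=q_{A_{\mathsf P},b_{\mathsf P}}(X_{\mathsf P})\le q_{A_{\mathsf P},b/R}(X_{\mathsf P})\le\frac1\eta+\kappa+\mathcal H(\eta).$$
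On $\mathcal I$, the three quantities
$$\frac{b}{R+b},\qquad\frac1\alpha,\qquad\frac{1-b/R}{\alpha}=\frac{1-\beta/R}{(1-\beta)\eta}+\frac\kappa R$$
are nonnegative and nonincreasing in $\eta$. Thus $\mathcal H(\eta)\le\mathcal H_T$, and $1/\eta\ge1/\eta_{\mathsf P}-\mathcal H_T$. Taking the supremum over these $\eta$ gives the lower bound. ∎

### A.4 Proofs of the Stability Results

*Proof of Theorem 4.1.* We reduce the eigenvalue equation of $\mathcal T$ to a self-adjoint one. One implication then comes from increasing $R$, and the other from shrinking $B_t$.

**Step 1. Eliminate two blocks.** Let $B=\mathbb EB_t$. For a symmetric matrix $S=\begin{pmatrix}X&Y\\Y^\top&Z\end{pmatrix}$, the equation $\mathcal T(S)=RS$ reads
$$RX=\mathbb E[B_tXB_t]-b(BY+Y^\top B)+b^2Z,\qquad RY+bY^\top=BX,\qquad RZ=X.$$
Since $R>|b|$, the last two equations have the unique solution
$$Y=\frac{(BX)_{\rm s}}{R+b}+\frac{(BX)_{\rm a}}{R-b},\qquad Z=\frac XR.$$
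With this $Y$, define $\mathcal M_R(X)=\mathbb E[B_tXB_t]-b(BY+Y^\top B)$, and put $\gamma_R=R-b^2/R>0$. Then $S\mapsto X$ is a linear bijection from the solutions of $\mathcal T(S)=RS$ onto the symmetric solutions of $\mathcal M_R(X)=\gamma_RX$.

For symmetric $W$ and $X$, we have $\langle W,BY+Y^\top B\rangle=2\langle BW,Y\rangle$. Hence
$$
\langle W,\mathcal M_RX\rangle=\mathbb E\operatorname{tr}(WB_tXB_t)-\frac{2b}{R+b}\langle(BW)_{\rm s},(BX)_{\rm s}\rangle-\frac{2b}{R-b}\langle(BW)_{\rm a},(BX)_{\rm a}\rangle. \tag{12}
$$
So $\mathcal M_R$ is self-adjoint, continuous in $R$, and bounded as $R\to\infty$. Let $m=\max_X\langle X,\mathcal M_RX\rangle$. The next two steps show that $\rho-R$ and $m-\gamma_R$ have the same sign.

**Step 2. Increase the level.** Suppose $m\ge\gamma_R$. The continuous function $z\mapsto\lambda_{\max}(\mathcal M_z)-\gamma_z$ is at least $m-\gamma_R$ at $z=R$, and it tends to $-\infty$ as $z\to\infty$. It therefore vanishes at some $z\ge R$, with $z>R$ if $m>\gamma_R$. By Step 1, $z$ is an eigenvalue of $\mathcal T$. Thus $\rho\ge R$, strictly if $m>\gamma_R$.

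**Step 3. Shrink the coefficients.** Suppose $\rho\ge R$. Replace $B_t$ by $\theta B_t$ for $\theta\in[0,1]$, keeping $b$ fixed. Step 1 still applies, with $\theta^2\mathcal M_R$ in place of $\mathcal M_R$. At $\theta=0$ we have $F_t^2=-bI$, so the spectral radius of the second-moment map is $|b|<R$. By continuity it equals $R$ at some $\theta\in(0,1]$, with $\theta<1$ if $\rho>R$.

At this $\theta$, the Perron–Frobenius theorem (Lemma A.4) gives a nonzero eigenmatrix $S\succeq0$ with eigenvalue $R$. By Step 1, its block $X\succeq0$ is nonzero and satisfies $\theta^2\mathcal M_RX=\gamma_RX$. Thus $m\ge\gamma_R/\theta^2\ge\gamma_R$, and the last inequality is strict if $\rho>R$.

**Step 4. Identify the quotient.** Fix a test matrix $X$, and let $\mu=\operatorname{tr}(CX^2)>0$ and $c=c_{b/R}=(R-b)/(R+b)$. In (12), use $B_t=B-\alpha\Delta_t$ and (1), and then substitute $BX=(1+b)X-\alpha CX$:
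$$
\begin{aligned}
\langle X,\mathcal M_RX\rangle
&=\alpha^2V(X)+c\|(BX)_{\rm s}\|_F^2-c^{-1}\|(BX)_{\rm a}\|_F^2\\
&=2\alpha^2\mu\,q_{C,b/R}(X)-2\alpha\mu\,c(1+b)+c(1+b)^2.
\end{aligned}
$$
Direct expansion, with $\gamma_R=c(R+b)^2/R$, gives
$$c(1+b)=1-b+\frac{2b(R-1)}{R+b},\qquad \gamma_R-c(1+b)^2=\frac{c(R-1)(R-b^2)}{R}.$$
Therefore $\langle X,\mathcal M_RX\rangle-\gamma_R$ is $2\alpha^2\mu$ times the expression in braces in (8). This factor is positive and both maxima are attained, so the maxima have the same sign. ∎

*Proof of Corollary 4.2.*

**Step 1. Locate the threshold.** On the interval $J=\{\eta>0:b(\eta)>-1\}$ we have $|b|<1$. By Theorem 4.1 with $R=1$ and by (4), the number $\rho-1$ there has the sign of
$$f(\eta)=r_C(b(\eta))-1/\eta-\kappa.$$
The function $r_C(b(\eta))$ is continuous and nondecreasing in $\eta$. So $f$ is continuous and strictly increasing, and it tends to $-\infty$ as $\eta\downarrow0$. By (7), $f$ is positive once $\alpha\lambda_{\max}(C)>2(1+b)$. This holds near the right end of $J$, where either $1+b\to0$ or $\alpha\to\infty$. Hence $f$ has exactly one zero $\eta_c$.

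For $\eta\notin J$, take an eigenvalue $a>0$ of $C$. Along its eigenvector, $\mathbb Ex_t$ obeys a recurrence with characteristic polynomial $z^2-(1+b-\alpha a)z+b$. At $z=-1$ this equals $2(1+b)-\alpha a<0$, so there is a root below $-1$. Jensen's inequality and (5) give $\rho>1$. This proves part 1.

**Step 2. Compare two systems.** By (9),
$$1/\eta_2-1/\eta_1=r_2(b(\eta_2))-r_1(b(\eta_1)).$$
If $\eta_2\le\eta_1$, the left side is at least $0$, and the right side is at most $D$ because $r_2(b(\eta))$ is nondecreasing. If $\eta_2\ge\eta_1$, both inequalities reverse. If $\beta\lambda=0$, then $b(\eta)$ is constant and the right side is $D$. ∎

### A.5 Auxiliary Results

**Second moments.** Let $y_t=(x_t,x_{t-1})$ with $y_0$ deterministic. Independence gives $\mathcal T^t(y_0y_0^\top)=\mathbb E[y_ty_t^\top]$, a positive semidefinite matrix with trace $\mathbb E\|y_t\|^2$. The symmetric matrices have a basis of matrices $y_0y_0^\top$. Up to constant factors, $\|\mathcal T^t\|$ is therefore the largest value of $\mathbb E\|y_t\|^2$ over these finitely many starts. So stability means $\mathcal T^t\to0$, that is, $\rho<1$. Formula (5) follows from $\rho=\lim_t\|\mathcal T^t\|^{1/t}$.

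**Lemma A.4 (Perron–Frobenius for cones; Vandergraft, 1968; Berman and Plemmons, 1994, Chapter 1).** *If a linear map on the real symmetric matrices of a given size preserves positive semidefiniteness, then its spectral radius is an eigenvalue with a nonzero positive semidefinite eigenmatrix.*
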